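# CONSISTENCY THRESHOLDS FOR THE REGULARIZED POSTERIOR WITH A SQUARED EXPONENTIAL PRIOR ON AN INTERVAL

Claude

*Autonomous unpublished manuscript*

**Abstract:** Florens and Simoni (2012) proved that their Tikhonov regularized posterior is consistent on the reproducing kernel Hilbert space of the prior, and illustrated it with a squared exponential prior on an interval. We ask what happens at other signals, for this prior with fixed parameters. Let the operator have Sobolev degree of ill-posedness $a$, and let the regularization parameter $\alpha_n$ dominate the noise covariance by a power and decrease without abrupt drops. Then $L^2$-consistency holds on $H^a$. For $0\le\beta<a-1/2$ the distribution escapes to infinity, along a subsequence, at a generic $C^\beta$ signal; for $a>3/2$ it does so at a step with almost any location. As the operator varies, the critical smoothness takes exactly the values in $[(a-1/2)_+,a]$. The same holds for the exact posterior under white noise.

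The regularization can itself cause the failure. When the integral of the signal is observed in Brownian noise of size $n^{-1/2}$, the exact posterior is consistent at every signal. The regularized posterior, with $\alpha_n\to0$, has this property if and only if $\alpha_n=O(n^{-1}(\log\log n/\log n)^4)$.

*Key words and phrases:* Inverse problems, least squares projection, posterior inconsistency, squared exponential prior, Tikhonov regularization.

## 1. Introduction

Let $\mathcal X=L^2(-1,1)$, let $\mathcal Y$ be a separable Hilbert space and let $K:\mathcal X\to\mathcal Y$ be compact and one-to-one. A signal $x_*$ is to be recovered from
$$\hat Y=Kx_*+U,\tag{1.1}$$
where $U$ is a centered error with covariance $\Sigma_n$. For a Gaussian prior with covariance $\Omega_0$, Florens and Simoni (2012) add $\alpha_nI$ to the covariance of $\hat Y$ in the formulas for the posterior moments. They show that the resulting *regularized posterior* is consistent if $x_*$, centered at the prior mean, belongs to the reproducing kernel Hilbert space $\mathcal H$ of the prior.

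Their definition of a consistent posterior, taken from Diaconis and Freedman (1986), asks for more: convergence at every $x_*\in\mathcal X$. The gap is wide in their two numerical experiments. Both use the squared exponential covariance, for which $\mathcal H$ contains only entire functions. Is the regularized posterior consistent at every signal in these experiments? If not, can the regularization be responsible?

Existing theory suggests that nothing goes wrong. When all the operators commute, an overly smooth prior only slows convergence, see Knapik, van der Vaart and van Zanten (2011) and, for analytic priors, Agapiou and Mathé (2018). Positive results without commutativity are given by Agapiou, Larsson and Stuart (2013), Florens and Simoni (2016), Mathé (2019) and Gugushvili, van der Vaart and Yan (2020). Like Natterer's (1984) theorem on oversmoothing penalties, they tie the prior to the operator through a link condition or a common scale of spaces. In direct regression the squared exponential prior gives slow but convergent posteriors, see van der Vaart and van Zanten (2011). The recent case against it by Karvonen and Oates (2026) rests on overconfidence and ill-conditioning.

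We show that this prior is inconsistent for *every* operator of Sobolev degree greater than $1/2$, and we find the exact range of the smoothness needed to restore consistency. In the first experiment of Florens and Simoni, consistency fails at every signal with an interior jump. We also determine, for repeated integration of a signal in white noise, exactly how much regularization a consistent posterior can bear. None of this contradicts their theorems, since the signals concerned are outside $\mathcal H$.

The proofs compare the posterior with a least squares projection onto Gaussian-weighted polynomials. Links between Gaussian kernels and polynomials are well known, see Platte and Driscoll (2005) and Karvonen and Suzuki (2022). Seidman (1980) showed by a specially built operator that least squares projections can diverge. Canuto and Quarteroni (1982) found the loss of derivatives of Legendre projections in Sobolev norms, which is the model for the exponent in Theorem 3(i). Our lower bound needs no formula for $K$. It plays the cost $k^a$ of recovering the leading coefficient of a polynomial of degree $k$ against the cost $k^{2a}$ of recovering the whole polynomial.

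Section 2 describes the model, Section 3 reduces the posterior to a projection, and Section 4 states the theorems. Proofs are in Appendix A.

## 2. The Model

We write $H^\beta$ and $C^\beta$ for the Sobolev and Hölder spaces on $[-1,1]$, and $\tilde H^\beta$ for the elements of $H^\beta(\mathbb R)$ that vanish outside this interval. The polynomials of degree at most $k$ form $\mathcal P_k$, the $\ell_k$ are the orthonormal Legendre polynomials, and $Jf(s)=\int_{-1}^sf$. The signs $\lesssim$ and $\asymp$ hide constants that do not depend on the degree, on $n$ or on $\alpha$. In powers of an index $k$, read $k\vee1$.

### 2.1 The operator and examples

**Assumption 1.** *There is $a>0$, the degree of ill-posedness, such that*
$$|\langle x,u\rangle|\lesssim\|Kx\|\,\|u\|_{H^a(\mathbb R)},\qquad \|K^*v\|_{H^a}\lesssim\|v\|,\qquad x\in\mathcal X,\ u\in\tilde H^a,\ v\in\mathcal Y.$$

Thus the range of $K^*$ lies between $\tilde H^a$ and $H^a$, which leaves boundary conditions free.

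EXAMPLE 1: *Integration operators.* Let $\mathcal B\subset H^m$, $m\ge1$, be defined by $m$ homogeneous linear conditions on the values of $v,\dots,v^{(m-1)}$ at $\pm1$. Suppose that $v\mapsto v^{(m)}$ maps $\mathcal B$ bijectively onto $\mathcal X$, and let $K$ be its inverse, with $\mathcal Y=\mathcal X$. Integration by parts gives
$$Ku^{(m)}=u,\quad K^*u^{(m)}=(-1)^mu\quad(u\in\tilde H^m),\qquad (K^*v)^{(m)}=(-1)^mv.\tag{2.1}$$
So Assumption 1 holds with $a=m$. We call any nonzero multiple of $K$ an *integration operator of order $m$*. After a change of interval, the kernel $s\wedge t$ of the first experiment of Florens and Simoni has order 2. The operator $J$ of their density estimation experiment has order 1.

EXAMPLE 2: *Deconvolution.* Let $Kx=g*x\in L^2(\mathbb R)$, with $|\hat g(\xi)|\asymp(1+|\xi|)^{-a}$. Assumption 1 follows from Plancherel's theorem. The Laplace density has $a=2$.

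### 2.2 The prior

**Assumption 2.** *The prior is centered Gaussian, and $\Omega_0$ has kernel $\omega_0e^{-\tau(s-t)^2}$ for fixed $\omega_0,\tau>0$.*

An infinitely differentiable prior mean changes none of the theorems, because the bias is linear in the centered signal. Put $\rho(s)=e^{-\tau s^2}$. The space $\mathcal H=\Omega_0^{1/2}\mathcal X$ consists of the functions
$$h=\rho\sum_jh_js^j\quad\text{with}\quad\|h\|_{\mathcal H}^2=\omega_0^{-1}\sum_j\frac{j!\,h_j^2}{(2\tau)^j}<\infty,\tag{2.2}$$
see Steinwart, Hush and Scovel (2006). Define
$$\mathcal S_k=\rho\,\mathcal P_k,\qquad E_k(x)=\operatorname{dist}(x,\mathcal S_k),\qquad w_k=2^k\{k!/(2\tau)^k\}^{1/2},$$
with $\mathcal S_{-1}=\{0\}$.

**Lemma 1.** *We have $\|\rho\ell_k\|_{\mathcal H}\lesssim w_k$, and $E_{k-1}(h)\lesssim\|h\|_{\mathcal H}/w_k$ for $h\in\mathcal H$.*

### 2.3 The exact and the regularized posterior

For a bounded, positive, boundedly invertible operator $\Gamma_n$, let $\mu_n$ be the Gaussian measure with mean $A_n\hat Y$ and covariance $V_n$, where
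$$A_n=\Omega_0K^*(\Gamma_n+K\Omega_0K^*)^{-1},\qquad V_n=\Omega_0-A_nK\Omega_0.$$
The regularized posterior corresponds to $\Gamma_n=\alpha_nI+\Sigma_n$.

**Assumption 3.** *One of the following holds.*

*(a) $\mu_n$ is the regularized posterior, $\alpha_n\to0$, $\liminf\alpha_{n+1}/\alpha_n>0$, and $\|\Sigma_n\|=O(\alpha_n^{1+\epsilon})$ for some $\epsilon>0$.*

*(b) $\sqrt n\,U$ is Gaussian white noise and $\mu_n$ is the exact posterior, so that $\Gamma_n=\Sigma_n=I/n$. In this case we put $\alpha_n=1/n$.*

Theorem 2 of Florens and Simoni imposes the last condition of (a) with $\epsilon=1/2$. In case (a) we use only two moments of $U$.

**Definition 1.** *The sequence $\mu_n$ is **consistent** at $x_*$ if $\mu_n(\|x-x_*\|>r)\to0$ in probability for every $r>0$. It **escapes** at $x_*$ if, along some subsequence, $\mu_n(\|x\|\le r)\to0$ in probability for every $r>0$.*

## 3. The Bayes solution as a projection

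Assumptions 1 and 2 are in force from now on. Gram–Schmidt orthogonalization gives $p_k\in\mathcal S_k$, with positive leading coefficients, such that the $e_k=Kp_k$ form an orthonormal basis of the closed range of $K$. Put
$$c_k(x)=\langle Kx,e_k\rangle,\qquad\Pi_kx=\sum_{j\le k}c_j(x)p_j,\qquad t_k=k^{-a}/w_k.$$
Then $\Pi_kx$ is the least squares solution of $Kf=Kx$ in $\mathcal S_k$.

**Lemma 2.**

*(i) Every $x$ can be written $f+z$ with $f\in\mathcal S_k$, $z\perp\mathcal P_k$, $\|z\|\lesssim E_k(x)$ and $\|Kz\|\lesssim k^{-a}\|z\|$. In particular $|c_k(x)|\lesssim k^{-a}E_{k-1}(x)$.*

*(ii) $c_k(\rho\ell_k)\asymp\|K(\rho\ell_k)\|\asymp k^{-a}$.*

*(iii) $\max\{\|f\|:f\in\mathcal S_k,\ \|Kf\|=1\}\asymp k^{2a}$.*

*(iv) $\|p_k\|_{\mathcal H}\lesssim1/t_k$, and $|c_k(h)|\lesssim t_k\|h\|_{\mathcal H}$ for $h\in\mathcal H$.*

For small $\alpha>0$ define
$$R_\alpha=\Omega_0K^*(\alpha I+K\Omega_0K^*)^{-1}K,\qquad N(\alpha)=\max\{k:t_k^2\ge\alpha\}\sim\frac{\log(1/\alpha)}{\log\log(1/\alpha)},$$
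and write $N_n=N(\alpha_n)$. The next lemma disposes of the noise and of the posterior spread.

**Lemma 3.** *If $\Sigma_n\le\Gamma_n$ and $\|\Gamma_n\|\to0$, then*
$$\mathbb E\int\|x-A_nKx_*\|^2d\mu_n(x)\lesssim\|\Gamma_n\|^{1/3}.$$
*Under Assumption 3, moreover, $\|A_nK-R_{\alpha_n}\|=O(\alpha_n^c)$ for some $c>0$.*

Under Assumption 3, therefore, $\mu_n$ is consistent at $x_*$ exactly when $R_{\alpha_n}x_*\to x_*$. It escapes exactly when this sequence is unbounded. Since $t_{k+1}/t_k\to0$, the operator $R_\alpha$ is close to a sharp cutoff.

**Lemma 4.** *Let $N=N(\alpha)$ and $\kappa=\max(\sqrt\alpha/t_N,\ t_{N+1}/\sqrt\alpha)\le1$. For small $\alpha$ and all $x$,*
$$\|R_\alpha x-\Pi_Nx\|\lesssim\kappa\sum_i8^{-|i-N|}\|p_i\|\sum_j8^{-|j-N|}|c_j(x)|.$$

**Lemma 5.** *Let Assumption 3 hold and let $\beta,\gamma\ge0$.*

*(i) If $\|\Pi_k\|=O(k^\gamma)$ and $x_*\in H^\beta$, then $\mathbb E\int\|x-x_*\|^2d\mu_n=o(N_n^{2(\gamma-\beta)})$.*

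*(ii) If $\limsup k^{-a-\gamma}\|p_k\|>0$ and $\beta<\gamma$, then $\mu_n$ escapes on a residual subset of $C^\beta$ and on a residual subset of $H^\beta$.*

## 4. Asymptotic Analysis

Our first theorem uses nothing about $K$ except its degree.

**Theorem 1.** *Let Assumptions 1–3 hold.*

*(i) If $x_*\in H^\beta$, then $\mathbb E\int\|x-x_*\|^2d\mu_n=o(N_n^{2(a-\beta)})$. In particular $\mu_n$ is consistent on $H^a$.*

*(ii) If $0\le\beta<a-1/2$, then $\mu_n$ escapes on a residual subset of $C^\beta$ and on a residual subset of $H^\beta$.*

*(iii) If $a>3/2$, then $\mu_n$ escapes at $x_*=1_{(t,1)}$ for almost every $t\in(-1,1)$.*

Part (iii) covers Laplace deconvolution. Part (ii) covers density estimation from the empirical distribution function, where $K=J$ and $\|\Sigma_n\|=O(1/n)$. Indeed, scaling a bad signal and adding a constant gives, for each $\beta<1/2$, a positive $C^\beta$ density at which $\mu_n$ escapes. The escape is slow: by (i), the error grows at most like a power of $\log(1/\alpha_n)$.

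Define the *critical smoothness*
$$\beta^*(K)=\inf\{\beta\ge0:\mu_n\text{ is consistent at every }x_*\in H^\beta\}.$$
Theorem 1 locates it up to half a derivative. Neither bound can be improved.

**Theorem 2.** *Fix $a>0$ and a prior as in Assumption 2. Under Assumption 3, the set of values of $\beta^*(K)$, over all operators satisfying Assumption 1 with degree $a$, is exactly $[(a-1/2)_+,\,a]$.*

### 4.1 Integration operators

The operators of Example 1 lie at the lower end of this range. For them we also obtain a necessary condition on each individual signal.

**Theorem 3.** *Let $K$ be an integration operator of order $m$, and let Assumptions 2 and 3 hold.*

*(i) If $x_*\in H^\beta$, then $\mathbb E\int\|x-x_*\|^2d\mu_n=o(N_n^{2m-1-2\beta})$. Consistency holds on all of $H^\beta$ if and only if $\beta\ge m-1/2$.*

*(ii) If $m\ge2$, then $\mu_n$ escapes at every $x_*$ that fails to belong to $H^\beta_{\rm loc}(-1,1)$ for some $\beta<m-1$.*

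For the kernel $s\wedge t$, the regularized posterior thus escapes at every signal that has no continuous version on the open interval.

### 4.2 Inconsistency caused by the regularization

Let $a>1/2$, so that $K$ is Hilbert–Schmidt, and let
$$\hat Y=K(x_*+n^{-1/2}\xi),\qquad\Sigma_n=KK^*/n,\tag{4.1}$$
with $\xi$ Gaussian white noise. For $K=J$, one observes the integral of the signal plus a Brownian motion.

Since $K$ is one-to-one, the exact posterior is that of the direct white noise model. In an eigenbasis of $\Omega_0$, with eigenvalues $\sigma_j>0$, its expected squared distance from $x_*$ is at most
$$\sum_j\frac{x_{*j}^2}{(1+n\sigma_j)^2}+2\sum_j\frac{\sigma_j}{1+n\sigma_j}\longrightarrow0.$$
So it is consistent at every signal, as is well known. By Theorem 1(ii), regularizing with $\alpha_n=n^{-c}$, $0<c<1$, destroys this property. The last theorem gives a safe size for $\alpha_n$, and shows that it is sharp for repeated integration. It does not use Assumption 3.

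**Theorem 4.** *In model (4.1), let Assumptions 1 and 2 hold with $a>1/2$, and let $\mu_n$ be the regularized posterior with any positive $\alpha_n\to0$.*

*(i) $\mu_n$ is consistent at every $x_*\in\mathcal X$ if*
$$\alpha_n=O\Big(\frac1n\Big(\frac{\log\log n}{\log n}\Big)^{4a}\Big).\tag{4.2}$$

*(ii) If $K=J^m$, so that $a=m$, and (4.2) fails, then $\mu_n$ escapes on a residual subset of $\mathcal X$.*

## Appendix A

### Preliminaries

We use these classical facts.

* For $f$ in $\mathcal P_k$ or $\mathcal S_k$, Markov's inequality $\|f^{(i)}\|\lesssim k^{2i}\|f\|$ holds in $L^2$ and in $L^\infty$, and $\|f\|_\infty\lesssim k\|f\|$. Hence at least half of $\|f\|^2$ comes from points at distance at least $ck^{-2}$ from $\pm1$, for a small $c>0$.
* By Jackson's inequality, $x\in H^\beta$ is within $Ck^{-\beta}\|x\|_{H^\beta}$ of $\mathcal P_k$ and of $\mathcal S_k$. By density, $E_k(x)=o(k^{-\beta})$ for fixed $x\in H^\beta$.
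* The Taylor polynomials of degree $r$ of $\rho$ and $1/\rho$ have error $O(\theta^r)$ in each $C^i$, for every $\theta>0$.
* The leading coefficient of $\ell_k$ is $\asymp2^k$, and $\|\ell_k\|_\infty=\ell_k(1)=\sqrt{k+1/2}$. The Chebyshev polynomial $T_k$, $k\ge1$, has leading coefficient $2^{k-1}$.
* If $f\perp\mathcal P_{i-1}$, then $J^if\in\tilde H^i$. For $j\ge1$,
$$J\ell_j=\frac{\ell_{j+1}}{\sqrt{(2j+1)(2j+3)}}-\frac{\ell_{j-1}}{\sqrt{(2j+1)(2j-1)}}.\tag{A.1}$$

We also need polynomials concentrated at an endpoint. For $\eta\in C_c^\infty[0,\infty)$, constant near 0, let $G_{\eta,k}=\sum_j\eta(j/k)\ell_j(1)\ell_j$. Then
$$\|G_{\eta,k}\|^2\sim k^2\int t\,\eta(t)^2dt,\qquad\|J^iG_{\eta,k}\|\le C_{\eta,i}\,k^{1-2i}.\tag{A.2}$$
The first relation is a Riemann sum. For the second, extend $\eta$ as a constant to the left. By (A.1) and $J1=1+s$, applying $J$ replaces $\eta(t)$ by $\{\eta(t-1/k)-\eta(t+1/k)\}/(2kt+1)$. This function vanishes near 0 and is $O(k^{-2})$ with all its derivatives, so we can iterate. The same formula shows that, for $i\ge1$, $J^iG_{\eta,k}$ involves only indices $j$ within distance $i$ of $k\operatorname{supp}\eta'$.

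Finally, let $y_k\ge0$ have polynomial growth. Call $k$ a *peak* if $y_j\le2^{|j-k|}y_k$ for all $j$. We use the standard selection of peaks: given $k_0$, any maximizer $k$ of $2^{-|k-k_0|}y_k$ is a peak, and
$$y_k\ge2^{|k-k_0|}y_{k_0}.\tag{A.3}$$

### Proof of Lemma 1

The ratio of the coefficient of $s^{k-2i}$ in $\ell_k$ to the leading coefficient has modulus
$$\frac{k!}{(k-2i)!\,2^ii!\,(2k-1)(2k-3)\cdots(2k-2i+1)}\le\frac{k!}{(k-2i)!\,(2k)^i\,i!}.$$
As $k!/(k-2i)!\le k^{2i}$, (2.2) gives $\|\rho\ell_k\|_{\mathcal H}^2\lesssim w_k^2\sum_i\tau^{2i}/i!^2$.

For the second claim let $j=k+r$. From $j!/k!\ge(j!)^{r/j}\ge(j/e)^r$ we get
$$w_j/w_{j-r}\ge\{2j/(e\tau)\}^{r/2}.\tag{A.4}$$
The expansion $s^j=2^{-j}\sum_i\binom jiT_{|j-2i|}$ shows that the uniform distance from $s^j$ to $\mathcal P_{k-1}$ is at most $2^{1-j}\sum_{i\le r/2}j^i/i!$. For $r\ge1$ this is at most $2^{1-j}(j/r)^{r/2}e^r$. By (2.2), $|h_j|\lesssim2^j\|h\|_{\mathcal H}/w_j$. Therefore
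$$E_{k-1}(h)\lesssim\frac{\|h\|_{\mathcal H}}{w_k}\Big\{1+\sum_{r\ge1}\Big(\frac{e^3\tau}{2r}\Big)^{r/2}\Big\}.\qquad\square$$

### Proof of Lemma 2

Fix an integer $b\ge a$. It suffices to treat large $k$.

(i) Let $f$ be the orthogonal projection of $x$ on $\mathcal S_k$ in $L^2(ds/\rho)$. Then $z=x-f\perp\mathcal P_k$ and $\|z\|\lesssim E_k(x)$. Also
$$|\langle Kz,v\rangle|\le\|z\|\operatorname{dist}(K^*v,\mathcal P_k)\lesssim k^{-a}\|z\|\|v\|.$$
The last claim follows from $c_{k+1}(x)=c_{k+1}(z)$.

(ii) Similarly $|\langle\ell_k,\rho K^*v\rangle|\lesssim k^{-a}\|v\|$, so $c_k(\rho\ell_k)\le\|K(\rho\ell_k)\|\lesssim k^{-a}$.

For the converse let $u=J^b\ell_{k+b}\in\tilde H^b$. By (A.1), $u\perp\mathcal P_{k-1}$ and $\|u\|\asymp|\langle u,\ell_k\rangle|\asymp k^{-b}$. Since $\|u^{(b)}\|=1$, interpolation gives $\|u/\rho\|_{H^a(\mathbb R)}\lesssim k^{a-b}$. For each $f\in\mathcal S_{k-1}$,
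$$k^{-b}\asymp|\langle\rho\ell_k-f,u/\rho\rangle|\lesssim k^{a-b}\|K(\rho\ell_k-f)\|.$$
The minimum over $f$ of the last norm is $c_k(\rho\ell_k)$.

(iii) Take $\chi\in C_c^\infty(-1,1)$ with values in $[0,1]$, equal to 1 at distance at least $ck^{-2}$ from $\pm1$, and with $|\chi^{(i)}|\lesssim k^{2i}$. For $f\in\mathcal S_k$, Markov's inequality and interpolation give $\|\chi f\|_{H^a(\mathbb R)}\lesssim k^{2a}\|f\|$. Thus
$$\langle f,\chi f\rangle\ge\tfrac12\|f\|^2,\qquad|\langle y,\chi f\rangle|\lesssim\|f\|\min(\|y\|,k^{2a}\|Ky\|)\quad(y\in\mathcal X).\tag{A.5}$$
Taking $y=f$ proves the upper bound.

For the lower bound let $G=G_{\eta,k}$, with $\eta\ne0$ supported in $(0,1)$. Then $\|G\|\asymp k$ and $J^bG\in\tilde H^b$. Integration by parts and (A.2) give $|\langle G,u\rangle|\lesssim k^{1-2b}\|u\|_{H^b}$. Interpolating with the $L^2$ bound yields $|\langle G,u\rangle|\lesssim k^{1-2a}\|u\|_{H^a}$. With $u=\rho K^*v$ we obtain $\|K(\rho G)\|\lesssim k^{-2a}\|\rho G\|$.

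(iv) If $f=\rho\sum_{j\le k}g_j\ell_j$, then $|g_k|=|c_k(f)|/c_k(\rho\ell_k)\lesssim k^a\|Kf\|$. By (ii), removing the top term multiplies $\|Kf\|$ by at most a constant $C_0\ge1$. By induction,
$$p_k=\rho\sum_{i\le k}g_{k-i}\ell_{k-i},\qquad|g_{k-i}|\lesssim C_0^ik^a.\tag{A.6}$$
Lemma 1 and (A.4) give $\|p_k\|_{\mathcal H}\lesssim k^a\sum_iC_0^iw_{k-i}\lesssim k^aw_k$. The bound on $c_k(h)$ follows from (i) and Lemma 1. $\square$

### Proof of Lemma 3

Let $\nu>0$ be small and $N=N(\nu)$. Decompose $h\in\mathcal H$ as in Lemma 2(i), with $k=N$. By Lemma 1 and $t_{N+1}<\sqrt\nu$, we have $\|z\|\lesssim N^a\sqrt\nu\|h\|_{\mathcal H}$ and $\|Kz\|\lesssim\sqrt\nu\|h\|_{\mathcal H}$. Applying Lemma 2(iii) to $f$ gives
$$\|h\|\lesssim N(\nu)^{2a}\big(\|Kh\|+\sqrt\nu\|h\|_{\mathcal H}\big).\tag{A.7}$$

Put $F=K\Omega_0^{1/2}$ and $\nu=\|\Gamma_n\|$. Since $\Gamma_n\le\nu I$,
$$V_n\le\nu\,\Omega_0^{1/2}(\nu I+F^*F)^{-1}\Omega_0^{1/2},$$
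so (A.7) gives $\|V_n\|\lesssim\nu N^{4a}$. Also $V_n\le\Omega_0$, and $\operatorname{tr}\Omega_0^{1/2}\lesssim\sum1/w_k<\infty$ by Lemma 1. Hence
$$\operatorname{tr}V_n\le\|V_n\|^{1/2}\operatorname{tr}\Omega_0^{1/2}\lesssim\nu^{1/3}.$$
The expectation in the lemma equals $\operatorname{tr}V_n+\operatorname{tr}A_n\Sigma_nA_n^*$. This is at most $2\operatorname{tr}V_n$, by the familiar identity
$$V_n=(I-A_nK)\Omega_0(I-A_nK)^*+A_n\Gamma_nA_n^*.$$

In case (b) of Assumption 3, $A_nK=R_{\alpha_n}$. In case (a), let $A^0=\Omega_0K^*(\alpha_nI+FF^*)^{-1}$. For $h=A^0v$, both $\|Kh\|$ and $\sqrt{\alpha_n}\|h\|_{\mathcal H}$ are at most $\|v\|$. So $\|A^0\|\lesssim N_n^{2a}$ by (A.7), and
$$\|A_n-A^0\|=\|A^0\Sigma_n(\Gamma_n+FF^*)^{-1}\|\lesssim N_n^{2a}\alpha_n^\epsilon.\qquad\square$$

### Proof of Lemma 4

Let $Q$ be the orthogonal projection on $K\mathcal S_N$ and $M=FF^*(\alpha I+FF^*)^{-1}-Q$. Then $K(R_\alpha-\Pi_N)=MK$. Lemma 2(iv) gives
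$$\|Me_j\|=\|\alpha(\alpha I+FF^*)^{-1}F\,\Omega_0^{-1/2}p_j\|\lesssim\sqrt\alpha/t_j\qquad(j\le N),$$
$$\|Me_j\|=\|F(\alpha I+F^*F)^{-1}F^*e_j\|\lesssim t_j/\sqrt\alpha\qquad(j>N).$$
By (A.4), $\|Me_j\|\lesssim\kappa\,64^{-|j-N|}$ for large $N$. As $M$ is self-adjoint,
$$|\langle Me_j,e_i\rangle|\le(\|Me_i\|\|Me_j\|)^{1/2}\lesssim\kappa\,8^{-|i-N|-|j-N|}.$$
The series $\sum_{i,j}\langle Me_j,e_i\rangle c_j(x)p_i$ converges absolutely, because $\|p_i\|\lesssim i^{2a}$. Its image under $K$ is $MKx$. Since $K$ is one-to-one, its sum is $R_\alpha x-\Pi_Nx$. $\square$

### Proof of Lemma 5

(i) Applying $\Pi_k-\Pi_{k-1}$ to $\rho\ell_k$ and using Lemma 2(ii) gives $\|p_k\|\lesssim k^{a+\gamma}$. Moreover $c_j(x_*)=o(j^{-a-\beta})$, and
$$\|\Pi_Nx_*-x_*\|\le(1+\|\Pi_N\|)E_N(x_*)=o(N^{\gamma-\beta}).$$
Lemmas 3 and 4 complete the proof.

(ii) Let $n(k)$ be the first $n$ with $\alpha_n\le t_kt_{k+1}$. By Assumption 3, $\alpha_{n(k)}\asymp t_kt_{k+1}$. Since $t_{k+1}/t_k\asymp k^{-1/2}$, for large $k$ this parameter has $N=k$ and $\kappa\lesssim k^{-1/4}$. For $\Delta_k=R_{\alpha_{n(k)}}-R_{\alpha_{n(k-1)}}$, Lemma 4 gives
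$$\|\Delta_kx-c_k(x)p_k\|\lesssim k^{-1/4}\sum_i8^{-|i-k|}\|p_i\|\sum_j8^{-|j-k|}|c_j(x)|.\tag{A.8}$$
By (A.3), the sequence $\|p_k\|$ has infinitely many peaks at which $\|p_k\|\gtrsim k^{a+\gamma}$. At a peak, the first sum in (A.8) is $O(\|p_k\|)$.

Fix an integer $b>\beta$ and let $x_k=\rho(1-s^2)^bT_{k-2b}\in\mathcal S_k$. Bernstein's inequality $|T_j^{(i)}(s)|\lesssim j^i(1-s^2)^{-i/2}$ gives $\|x_k\|_{C^i}\lesssim k^i$ for $i\le b$. By interpolation, $x_k$ has norm $O(k^\beta)$ in $C^\beta$ and in $H^\beta$.

Comparing leading coefficients and using Lemma 2(ii), we get $|c_k(x_k)|\asymp k^{-a}$. Also $|c_j(x_k)|\lesssim j^{-a}$ for all $j$. So $\|\Delta_kx_k\|\gtrsim k^\gamma$ along the peaks. The operators $R_{\alpha_n}$ are therefore not uniformly bounded from $C^\beta$, or from $H^\beta$, to $\mathcal X$. The Banach–Steinhaus theorem and Lemma 3 give the claim. $\square$

### Proof of Theorem 1

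(i) With $x=f+z$ as in Lemma 2(i), we have $\Pi_kx=f+\Pi_kz$ and $\|\Pi_kz\|\lesssim k^{2a}\|Kz\|\lesssim k^a\|x\|$. Apply Lemma 5(i) with $\gamma=a$.

(ii) For $f\in\mathcal S_k$, the Cauchy–Schwarz inequality gives $\|f\|^2\le\|Kf\|^2\sum_{j\le k}\|p_j\|^2$. By Lemma 2(iii), $\sum_{j\le k}\|p_j\|^2\gtrsim k^{4a}$. Hence
$$\limsup k^{1/2-2a}\|p_k\|>0.\tag{A.9}$$
Apply Lemma 5(ii) with $\gamma=a-1/2$.

(iii) Suppose the claim is false. Then $\|R_{\alpha_n}1_{(t,1)}\|$ is bounded uniformly in $n$ and in $t\in\Theta$, for some set $\Theta$ of positive measure. Since $Jg=\int g(t)1_{(t,1)}dt$, it follows that $\|\Delta_kJ(g1_\Theta)\|\lesssim\|g\|$. By Lemma 2(i) and Jackson's inequality,
$$|c_j(Jg)|\le C_1j^{-a-1}\|g\|\qquad(g\in\mathcal X).\tag{A.10}$$
Let $k$ run through peaks with $\|p_k\|\gtrsim k^{2a-1/2}$, which exist by (A.9) and (A.3). Divide (A.8) by $\|p_k\|$. As $2a-1/2>a+1$, we obtain
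$$\sup_{\|g\|\le1}|c_k(J(g1_\Theta))|=o(k^{-a-1}).\tag{A.11}$$

We use Szegő's theorem (Szegő (1975), Theorem 12.7.1). For a weight $W$ bounded away from 0 and $\infty$, the minimum of $\int Z^2W$ over polynomials $Z=2^rs^r+\cdots$ tends, as $r\to\infty$, to
$$\pi\exp\Big\{\frac1\pi\int_{-1}^1\frac{\log W(s)}{\sqrt{1-s^2}}ds\Big\}.$$
Take $W=1$ off $\Theta$ and $W$ very small on $\Theta$. For any $\delta>0$ we obtain such a $Z$ with $\|Z1_{\Theta^c}\|\le\delta$.

Let $y_k=\rho J(ZT_{k-r-1})\in\mathcal S_k$, so that $y_k=Jy_k'$. The polynomial $y_k/\rho$ has leading coefficient $2^{k-2}/k$. Hence $c_k(y_k)\ge c_0k^{-a-1}$, with $c_0>0$ independent of $\delta$. Since $ZT_{k-r-1}$ tends weakly to zero and $J$ is compact, $y_k'=\rho ZT_{k-r-1}+o(1)$ in $\mathcal X$. So $\|y_k'\|$ is bounded and $\|y_k'1_{\Theta^c}\|\le\delta+o(1)$.

Now (A.10) and (A.11) give $c_k(y_k)\le(C_1\delta+o(1))k^{-a-1}$. This is a contradiction for small $\delta$. $\square$

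### Proof of Theorem 2

Put $\gamma_0=(a-1/2)_+$. Theorem 1 gives $\gamma_0\le\beta^*(K)\le a$, so it remains to construct operators.

*The value $\gamma_0$.* Let $\pi_k$ be the orthonormal polynomials for the weight $(1-s^2)^a$, and let $S_k$ be the partial sum operator of their expansion. We need two published results.

* For every $a>0$, $(-d^2/ds^2)^a\{(1-s^2)_+^a\pi_k\}=\lambda_k\pi_k$ on $(-1,1)$, where $\lambda_k=\Gamma(2a+k+1)/k!$ (Dyda, Kuznetsov and Kwaśnicki (2017), in dimension one).
* If $|q-a/2|<1/4$, then $\|(1-s^2)^qS_ky\|\lesssim\|(1-s^2)^qy\|$ (Muckenhoupt (1969), with $p=2$).

Give $\tilde H^a$ the equivalent inner product $(u,v)_a$ defined by the multiplier $|\xi|^{2a}$, and let $u_k=\lambda_k^{-1/2}(1-s^2)_+^a\pi_k$. The first result gives $(u,u_k)_a=\lambda_k^{1/2}\langle u,\pi_k\rangle$ for $u\in C_c^\infty(-1,1)$, and so for all $u\in\tilde H^a$. Thus the $u_k$ form an orthonormal basis of $\tilde H^a$.

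Define $K_0x=(\langle x/\rho,u_k\rangle)_{k\ge0}$, with values in the square summable sequences. Then $K_0^*$ is an isomorphism onto $\tilde H^a$, and Assumption 1 holds. Marking the objects attached to $K_0$ by a superscript, we have $p_k^0=\lambda_k^{1/2}\rho\pi_k$ and $\Pi_k^0x=\rho S_k(x/\rho)$.

For $q\ge0$ and $g\in\mathcal P_k$, the first preliminary fact gives $\|g\|\lesssim k^{2q}\|(1-s^2)^qg\|$. By Muckenhoupt's inequality, $\|\Pi_k^0\|=O(k^{\gamma'})$ for every $\gamma'>\gamma_0$. Lemma 5(i) and its proof give $\beta^*(K_0)=\gamma_0$ and $\|p_k^0\|=O(k^{a+\gamma'})$.

*The values $\gamma\in(\gamma_0,a]$.* We perturb $K_0$ in the spirit of Seidman (1980). Choose $k_0<k_1<\cdots$ increasing fast enough. Take an extremal function of Lemma 2(iii) in $\mathcal S_{k_i-1}$, subtract its image under $\Pi^0_{k_{i-1}}$, and multiply by $k_i^{\gamma-a}$. This gives $f_i$ with
$$K_0f_i\in\operatorname{span}\{e_j^0:k_{i-1}<j<k_i\},\qquad\|K_0f_i\|\le k_i^{\gamma-a},\qquad\|f_i\|\gtrsim k_i^{a+\gamma}.$$
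The operator $\Lambda v=\sum_{i\ge1}\langle v,e^0_{k_i}\rangle K_0f_i$ satisfies $\|\Lambda\|\le1$ and $\Lambda^2=0$. So $I-\Lambda$ is invertible, and $K=(I-\Lambda)K_0$ satisfies Assumption 1.

For this $K$ we have $p_{k_i}=p_{k_i}^0+f_i$, and $p_j=p_j^0$ at all other indices, since $K$ maps these functions to the $e_j^0$. In particular $\|p_{k_i}\|\gtrsim k_i^{a+\gamma}$. For $k_{i-1}\le k<k_i$, substitution in the definition of $\Pi_k$ gives
$$\Pi_kx=\Pi_k^0x-c_{k_i}^0(x)\,\Pi_k^0f_i.$$
The last term has norm $\lesssim k_i^{-a}k^{2a}k_i^{\gamma-a}\|x\|\le k^\gamma\|x\|$. Both parts of Lemma 5 apply, and $\beta^*(K)=\gamma$. $\square$

### Proof of Theorem 3

A constant factor in $K$ only rescales the $p_k$, so we may assume (2.1). The main task is to prove
$$\|p_k\|\asymp k^{2m-1/2}.\tag{A.12}$$
Put $l=k+m$, and let $\psi$ be a unit vector of $\mathcal S_l$ orthogonal to $\mathcal S_{l-1}$.

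*Step 1: the function $\psi$.* Taylor approximation of $\rho$ for $j>l$, and of $1/\rho$ for $j<l$, gives $|\langle\psi,\ell_j\rangle|\lesssim2^{-|j-l|}$. Together with $\|\ell_j'\|^2=j(j+1)(j+1/2)$ and Markov's inequality, this yields
$$\|\psi^{(m)}\|\lesssim k^{2m-1/2},\qquad|\psi^{(i)}(\pm1)|\lesssim k^{2i+1/2}.$$
The function $\psi$ is even or odd, and $s\psi'-l\psi+2\tau s^2\psi\in\mathcal S_{l-1}$. Therefore
$$2\psi(1)^2=\int(s\psi^2)'=2l+1-4\tau\|s\psi\|^2=2k+O(1).$$

*Step 2: there is $v_k\in\mathcal S_l\cap\tilde H^m$ with $\|v_k-\psi\|\lesssim k^{-1/2}$.* With $r=\lfloor k/m\rfloor$, define $\Phi\in\mathcal P_k$ by
$$\Phi(\cos\theta)=\Big(\frac{\cos(\theta/2)\sin(r\theta/2)}{r\sin(\theta/2)}\Big)^{2m}.$$
For $i<m$, the function $\Phi_i=k^{2i}(1-s)^i\rho\Phi$ belongs to $\mathcal S_l$ and vanishes to order $m$ at $-1$. It is $O((1+k^2(1-s))^{-1})$, so $\|\Phi_i\|\lesssim1/k$.

The matrix $(k^{-2j}\Phi_i^{(j)}(1))_{i,j<m}$ is triangular, with diagonal entries $\pm i!\rho(1)$, and is bounded by Markov's inequality. Hence a combination of the $\Phi_i$ and their reflections, with coefficients $O(k^{1/2})$, cancels the boundary values of $\psi,\dots,\psi^{(m-1)}$.

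*Step 3: $\|e_k-\psi\|\lesssim k^{-1/2}$, for the right sign of $\psi$.* Let $\mathcal W_k=\mathcal S_l\cap\mathcal B$, and let $v=\rho g\in\mathcal W_k$. Then $v=Kv^{(m)}$, and
$$v^{(m)}=\rho g^{(m)}+\sum_{i<m}\binom mi\rho^{(m-i)}g^{(i)}.$$
The first term lies in $\mathcal S_k$. Modulo $\mathcal S_k$, the others involve only the Legendre coefficients of $g^{(i)}$ of index greater than $k-m$. There are at most $2m$ of these. They are $O(k^i\|g\|)$, because $\ell_j'=\sum\sqrt{(2j+1)(2r+1)}\,\ell_r$, the sum being over $r<j$ with $j-r$ odd. Thus $E_k(v^{(m)})\lesssim k^{m-1}\|v\|$, and Lemma 2(i) gives
$$\operatorname{dist}(v,K\mathcal S_k)\lesssim\|v\|/k.$$

Since $\dim\mathcal W_k\ge k+1$, the orthogonal projection from $\mathcal W_k$ to $K\mathcal S_k$ is bijective for large $k$. So every unit vector of $K\mathcal S_k$ is also within $O(1/k)$ of $\mathcal W_k$. Now $\psi\perp\mathcal W_{k-1}$, so its projection on $K\mathcal S_{k-1}$ is $O(1/k)$. By Step 2, its distance from $K\mathcal S_k$ is $O(k^{-1/2})$. This proves the step.

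*Step 4: proof of (A.12).* Steps 1 and 2 and Markov's inequality give $\|v_k^{(m)}\|\lesssim k^{2m-1/2}$. The function $p_k-v_k^{(m)}\in\mathcal S_{k+2m}$ has image $e_k-v_k$, of norm $O(k^{-1/2})$. Lemma 2(iii) gives the upper bound.

For the lower bound take $G=G_{\eta,k}$, where $0\le\eta\le1$, $\eta=1$ near 1, and $\eta$ is supported in $[1-\delta,1+\delta]$. By Step 1, $\langle\psi,G\rangle=\psi(1)+o(1)$. By Step 3 and (A.2), $|\langle e_k-\psi,G\rangle|\le C\sqrt{\delta k}$ for large $k$, with $C$ independent of $\delta$. For a small fixed $\delta$, (2.1) and (A.2) give
$$\tfrac12\sqrt k\le|\langle e_k,G\rangle|=|\langle p_k,J^mG\rangle|\lesssim k^{1-2m}\|p_k\|.$$

*Step 5: proof of (i).* Let $z\perp\mathcal P_k$. By (2.1) and (A.1), $K^*Kz=\pm J^{2m}z$ is orthogonal to $\mathcal P_{k-2m}$ and has norm $\lesssim k^{-2m}\|z\|$. For $j\le k$, (A.6) and Taylor approximation of $\rho$ with $\theta=1/(2C_0)$ give
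$$\operatorname{dist}(p_j,\mathcal P_{k-2m})\lesssim k^m\sum_iC_0^i\theta^{k-j+i}\lesssim k^m2^{j-k}.$$
So $|c_j(z)|=|\langle K^*Kz,p_j\rangle|\lesssim k^{-m}2^{j-k}\|z\|$. With (A.12) and Lemma 2(i), this yields $\|\Pi_k\|\lesssim k^{m-1/2}$. Apply Lemma 5(i) and Theorem 1(ii).

*Step 6: proof of (ii).* Suppose that $R_{\alpha_n}x_*$ is bounded, and put $y_j=j^{2m-1/2}|c_j(x_*)|$. By (A.8) and (A.12),
$$y_k\le C+Ck^{-1/4}\sum_j4^{-|j-k|}y_j.$$
So $y_k$ is bounded at its peaks, and hence everywhere by (A.3). It follows that $\|K(x_*-\Pi_kx_*)\|\lesssim k^{1-2m}$.

Let $I_0\subset(-1,1)$ be a compact interval and $\beta\ge0$. For polynomial $f$ of degree $O(k)$, $Kf$ is also such a polynomial, and the interior Bernstein inequality gives
$$\|f\|_{H^\beta(I_0)}\lesssim k^{m+\beta}\|Kf\|.$$
This extends to $f\in\mathcal S_k$. Indeed, by Markov's inequality and Lemma 2(iii), replacing $\rho$ by its Taylor polynomial of degree $k$ changes $f$ by $O(2^{-k})\|Kf\|$ in $H^\beta$.

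Consequently $\|\Pi_{2k}x_*-\Pi_kx_*\|_{H^\beta(I_0)}\lesssim k^{\beta+1-m}$, which is summable over dyadic $k$ if $\beta<m-1$. By Assumption 1, $\Pi_kx_*\to x_*$ as distributions. Hence $x_*\in H^\beta(I_0)$. $\square$

### Proof of Theorem 4

By Lemma 3 it suffices to study $R=A_nK$. Put $B=K^*K$, $d=n\alpha_n$, $\nu=\alpha_n+1/n$ and $N=N(\nu)$. Define
$$(x,y)=\nu\langle\Gamma_n^{-1}Kx,Ky\rangle=(1+d)\langle B(dI+B)^{-1}x,y\rangle,\qquad|x|^2=(x,x).$$
Then $\|Kx\|\lesssim|x|\lesssim\|x\|$, uniformly in $d$, and
$$Rx=\operatorname*{argmin}_{h\in\mathcal H}\ |h-x|^2+\nu\|h\|_{\mathcal H}^2.\tag{A.13}$$

(i) Here $N\sim\log n/\log\log n$ and $d\lesssim N^{-4a}$. Split $f\in\mathcal S_{2N}$ as $y_1+y_2$, according to the spectral sets $\{B>d\}$ and $\{B\le d\}$. Then $\|y_1\|^2\le2|f|^2$ and $\|Ky_2\|^2\le2d|f|^2$. By (A.5), $\|f\|\lesssim|f|$. Lemma 1 and (A.4) give $E_{2N}(h)\lesssim\sqrt\nu\|h\|_{\mathcal H}$, and therefore
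$$\|h\|\lesssim|h|+\sqrt\nu\|h\|_{\mathcal H}\qquad(h\in\mathcal H).$$
Comparing with $h=0$ in (A.13) now gives $\|Rx\|\lesssim\|x\|$. For $x\in\mathcal H$, comparing with $h=x$ gives $\|Rx-x\|\lesssim\sqrt\nu\|x\|_{\mathcal H}$. As $\mathcal H$ is dense, $Rx\to x$ for every $x$.

(ii) If $d\le1$, then $N\sim\log n/\log\log n$, and in all cases $N\to\infty$. So we may pass to a subsequence on which $dN^{4m}\to\infty$.

Fix $\delta\in(0,1/4)$. Choose $\eta$ with values in $[0,1]$, equal to 1 on $[0,1+3\delta]$ and to 0 beyond $1+4\delta$. Let $G=G_{\eta,N}$. Below, degrees are rounded down, and *negligible* means $O(e^{-cN})$ for some $c>0$ depending on $\delta$.

For large $N$ and $1\le i\le2m$, $J^iG$ is orthogonal to $\mathcal P_{(1+2\delta)N}$. Since $J^*=-J$ on functions of mean zero, $u=BG$ equals $(-1)^mJ^{2m}G$. Thus, by (A.2),
$$u\perp\mathcal P_{(1+2\delta)N},\qquad(1+1/d)\|u\|=o(N).$$
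Let $y=G+u/d$, and let $f$ be the orthogonal projection of $G$ on $\mathcal P_{(1-2\delta)N}$. With constants independent of $\delta$,
$$\|f\|\ge cN,\qquad\|y-f\|\le C\sqrt\delta\,N+o(N).\tag{A.14}$$

*First, $Ry$ is negligible.* Put $h=Ry$ and $D^2=|h|^2+\nu\|h\|_{\mathcal H}^2$. The normal equation of (A.13) gives
$$D^2=(h,y)=(1+1/d)\langle h,u\rangle\le N\operatorname{dist}(h,\mathcal P_{(1+2\delta)N})$$
for large $N$. Project $h$ on $\mathcal S_{(1+\delta)N}$, and replace $\rho$ by its Taylor polynomial of degree $\delta N$. By Lemma 1 and (A.4), the distance is at most a negligible multiple of $\|h\|+\sqrt\nu\|h\|_{\mathcal H}$. This sum is $O(N^{2m}D)$ by (A.7). Hence $D$ and $\|h\|$ are negligible.

*Second, $Rf-f$ is negligible.* Multiply $\rho f$ by the Taylor polynomial of $1/\rho$ of degree $\delta N$. This gives $h_0\in\mathcal S_{(1-\delta)N}$ with $\|h_0-f\|$ negligible. By Lemma 1, (A.4) and $\sqrt\nu\le1/w_N$, the quantity $\sqrt\nu\|h_0\|_{\mathcal H}$ is negligible too. By (A.13), so are $|Rf-f|$ and $\sqrt\nu\|Rf\|_{\mathcal H}$. Now apply (A.7) to $Rf-h_0$.

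Thus $R(y-f)=-f+o(1)$, and (A.14) gives $\limsup\|R\|\ge c/(C\sqrt\delta)$. As $\delta$ is arbitrary, $\sup_n\|A_nK\|=\infty$. The Banach–Steinhaus theorem and Lemma 3 complete the proof. $\square$
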